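# Minimax density estimation using multiscale local polynomial regression on log-spacings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample spacings turn the estimation of a density into a regression problem for $\ell=\log Q'$, where $Q$ is the quantile function. Near strong singularities this regression model is far from true. This paper shows that its rate of convergence survives. The proposed estimator fits polynomials of degree less than $r$ to the log-spacings at many scales and integrates the fits. In squared Hellinger loss it is minimax, up to constant factors, over Besov balls $B^s_{p,q}$ for $\ell$ with $1/p<s<r$, uniformly in the radius $R\ge1$. The result extends to piecewise classes with countably many singular points at unknown locations, without any bound on the density or its support. For $s<1/p$, no estimator is uniformly consistent. The same estimator attains the minimax rate for $\sigma$-concave densities, uniformly in $-1<\sigma\le0$. With $R=1/(1+\sigma)$, that rate is $R^{2/5}n^{-4/5}$ for $R\le n^{1/3}$, and $\min\{1,[\log(eRn^{-1/3})/n]^{2/3}\}$ beyond.

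**keywords** spacings, local polynomial, multiscale, singularity, minimax, shape constraint

## 1 Introduction

This paper determines how far density estimation can be treated as a regression problem with exponential responses. Jansen [2023] proposed such a reformulation, combined with the Multiscale Local Polynomial Transform (MLPT), for densities with singular points at unknown locations. The aim was to reconstruct the singularities without losing the accuracy of classical methods on smooth densities. The asymptotic analysis was left open.

Let $X_{(1)}<\dots<X_{(n)}$ be an ordered sample from a density $f$, with distribution function $F$ and quantile function $Q$. Put $\ell=\log Q'=-\log f\circ Q$, which is defined almost everywhere. With ranks as covariates, the reformulation reads

$$X_{(i+1)}-X_{(i)}\approx n^{-1}e^{\ell(i/n)}\Lambda_i, \tag{1}$$

where the $\Lambda_i$ are independent standard exponential variables. Power law poles, zeros and tails of $f$ all become logarithmic singularities of $\ell$. The logarithmic pole

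$$f_a(x)=\frac{1}{a\,x\,|\log x|^{1+1/a}},\qquad 0<x<1/e,\quad a>0, \tag{2}$$

becomes a singularity of order $u^{-a}$.

If (1) were exact, smoothness $s$ and radius $R$ would suggest the regression rate $R^{2/(2s+1)}n^{-2s/(2s+1)}$ [Donoho and Johnstone, 1998]. However, $F(X_{(i)})$ differs from $i/n$ by about $n^{-1/2}$. The log-spacings therefore carry dependent errors of order $|\ell'|/\sqrt n$, which may be arbitrarily large. When $|\ell'|$ exceeds $n$, the spacings are not even approximately exponential.

Earlier work falls into two classes. The first approximates $f$ or $\sqrt f$ on the axis of the observations. It includes wavelet thresholding [Donoho et al., 1996], variable bandwidths near irregular points [Duval and Schmisser, 2024], and the Hellinger theory of Baraud and Birgé [2016] and Sart [2024]. Its most general fast algorithms compete with the best piecewise polynomial density, in total variation [Acharya et al., 2017, Hao et al., 2020] or in Hellinger distance [Compton and Li, 2026]. On (2), the best trade-off between approximation error and number of pieces is no better than $n^{-1/(1+a)}$, for any fixed degree.

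The second class changes the axis. It includes transformation kernel estimators [Wand et al., 1991, Ruppert and Cline, 1994], the density-quantile function of Parzen [1979], and exponential regression for tails [Beirlant et al., 1999]. Petersen and Müller [2016] use the map $f\mapsto\ell$ and its inverse in functional data analysis, for densities bounded away from zero and infinity.

The main finding here is that the density can be estimated at the regression rate even when $\ell$ itself cannot be estimated. Most of the error in (1) amounts to a small change of the rank axis, and this hardly changes the distribution of $Q(U)$ for uniform $U$. To exploit this, the fitted regression function is integrated into a quantile function. The estimator thus differs from that of Jansen [2023], which smooths density values at the observed knots.

This paper has the following structure. **Section 2** constructs the estimator. **Section 3** proves that the reconstruction is stable and derives an oracle inequality for every density. **Section 4** finds the minimax rates for smooth and singular $\ell$, and shows that the reformulation breaks down below $s=1/p$. **Section 5** treats $\sigma$-concave densities. **Section 6** compares with piecewise polynomial densities, and Section 7 discusses limitations. The longer proofs are in the appendices.

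## 2 Multiscale regression on log-spacings

### 2.1 From a regression function to a density

Fix an order $r\ge2$ and let $n\ge2$. Unless stated otherwise, polynomials have degree less than $r$, and $\|\cdot\|$ is the essential supremum norm on $[0,1]$. For nonnegative functions, write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

For a bounded function $G$ on $[0,1]$, let $f_G$ be the density on $[0,1]$ with quantile function

$$Q_G(t)=\int_0^te^{G}\Big/\int_0^1e^{G}. \tag{3}$$

For a compact interval $U=[u,u+|U|]\subset(0,1)$, put $\ell_U(t)=\ell(u+t|U|)$. If $Q$ is absolutely continuous on $U$ and $\ell_U$ is bounded, then $f_{\ell_U}$ is the conditional density on $Q(U)$, rescaled to $[0,1]$.

For an open or compact interval $U$, define

$$\delta(U)=\inf_P\ \operatorname*{ess\,sup}_U|\ell-P|,$$

where $P$ runs over the polynomials. Set $\delta(U)=\infty$ if $Q$ is not locally absolutely continuous on $U$, as happens across a gap in the support. A *partition* $\mathcal W$ is a finite or countable family of disjoint open intervals in $(0,1)$ of total length one.

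### 2.2 The proposed procedure

The responses are $Y_i=\log(X_{(i+1)}-X_{(i)})$. The index set $\{1,\dots,n-1\}$ is the root *block*. Each block of size $m\ge2$ is split into two consecutive blocks of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. A *tiling* of a block is a decomposition into blocks of this tree.

1. On each block $I$, of size $m=m_I$, renumber the responses as $Y_1,\dots,Y_m$. If $m<r$, put $\widehat P=0$ and go to (c).

   (a) Let $\widetilde P$ be the least squares polynomial fit of $Y_i$ on $i/m$.

   (b) Put $k=\lceil m/(1+|\widetilde P(1)-\widetilde P(0)|)\rceil$. Let $\rho_-$ and $\rho_+$ be the means of the first $k$ and the last $k$ residuals. Define
   $$\widehat P(t)=\widetilde P(t)+(\rho_+-\rho_-)t .$$

   (c) Let $\widehat\nu_I$ be $m$ times the density $f_{\widehat P}$, rescaled to the interval covered by the spacings in $I$.

2. For a tiling $\pi$, write $\widehat\nu_\pi=\sum_{J\in\pi}\widehat\nu_J$. For each block, maximise over its tilings to obtain
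$$A(I)=\max_\pi\left[H^2(\widehat\nu_I,\widehat\nu_\pi)-\lambda(|\pi|-1)\right]\ge0. \tag{4}$$

3. Let $\widehat{\mathcal T}$ minimise $\operatorname{crit}(\mathcal T)=\sum_{I\in\mathcal T}[A(I)+\lambda]$ over the tilings of the root. The estimator is $\widehat f=\widehat\nu_{\widehat{\mathcal T}}/(n-1)$.

The estimator is a density by construction. Both optimisations are additive over blocks, so they can be solved by dynamic programming. The procedure needs $O(n\log n)$ elementary operations and $O(n\log n)$ evaluations of a Hellinger integral between two fitted pieces.

Throughout, $\lambda\ge\lambda_0(r)$ is a fixed constant, with $\lambda_0(r)$ defined in Appendix C. Positive constants $c,C$ depend only on $r$ and $\lambda$, unless stated otherwise.

A tree of equal count blocks, pruned by comparing fits, was used by Hao et al. [2020]. Criterion (4) is in the style of Goldenshluger and Lepski [2011]. Related Hellinger selection rules appear in Baraud and Birgé [2009] and Sart [2014]. The new ingredients are Step 1 and its analysis.

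## 3 Working in the rank domain

### 3.1 Stability of the reconstruction

**Lemma 1** *Let $B\in\mathbb R$ and $b=1+|B|$. Let $G$ be Lipschitz with $\|G'-B\|\le1+|B|/2$. Suppose that a function $g$ and a polynomial $P$ satisfy $\|g-G\|\le\varepsilon$ and $\|P'-G'\|\le\varepsilon b$. With $\Delta=|(P-G)(1)-(P-G)(0)|$,*

$$H^2(f_g,f_P)\le C\left[\varepsilon^2+\min(\Delta,\Delta^2)/b\right], \tag{5}$$

*where $C$ depends on $r$ only.*

Proof. See Appendix A. □

Errors in the interior thus count only relative to the slope. The total rise of the function needs greater precision, which is the purpose of Step 1(b).

**Remark 1** *Apply Lemma 1 with $r=3$ to $g(t)=G(t)=Bt$ and $P(t)=Bt+cBt(1-t)/\sqrt n$, for small $c$. Samples of size $n$ from the two densities cannot be told apart reliably. Yet their regression functions differ by order $|B|/\sqrt n$ in $L_2$, even modulo constants. For large $|B|$, the density experiment is therefore not equivalent to model (1).*

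**Definition 1** *Let $0\le\varepsilon\le1$. A compact interval $U$ is $\varepsilon$-regular if $Q$ is absolutely continuous on $U$ and there exist a Lipschitz function $G$, a polynomial $P$ and a number $B$ with*

$$\|\ell_U-G\|\le\varepsilon,\qquad\|G'-P'\|\le\varepsilon(1+|B|),\qquad\|G'-B\|\le1+|B|/2. \tag{6}$$

*Let $\varepsilon(U)$ be the infimum of such $\varepsilon$, with $\varepsilon(U)=1$ if there is none.*

On a subinterval of relative length $h$, (6) holds with $hB$ in place of $B$. Hence $\varepsilon(U')\le\varepsilon(U)$ whenever $U'\subset U$.

### 3.2 The fit on a single block

Represent the sample as

$$X_{(i)}=Q\big((\Lambda_0+\dots+\Lambda_{i-1})/\Gamma\big),\qquad\Gamma=\Lambda_0+\dots+\Lambda_n,$$

with independent standard exponential $\Lambda_i$ [Pyke, 1965]. Let $U_I$ be the image under $F$ of the interval covered by block $I$. Put $\Gamma_I=\sum_{i\in I}\Lambda_i$, so that $|U_I|=\Gamma_I/\Gamma$. Let $\nu_I$ be the restriction of $\nu=\Gamma f$ to the interval covered by $I$.

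**Lemma 2** *There are random variables $\zeta_I\ge1+(\sqrt{\Gamma_I}-\sqrt{m_I})^2$ such that, for every block,*

$$H^2(\nu_I,\widehat\nu_I)\le C_0\left[m_I\,\varepsilon(U_I)^2+\zeta_I\right], \tag{7}$$

*and, for every fixed tiling $\mathcal T$ of the root,*

$$E\exp\Big(c\sum_{I\in\mathcal T}\zeta_I\Big)\le C^{|\mathcal T|}. \tag{8}$$

*The constants depend on $r$ only.*

Proof. See Appendix B. □

### 3.3 Selection of the blocks

Call a block *typical* if $m_I/4\le n|U_I|\le4m_I$.

**Proposition 1** *For every density $f$ there is a random variable $\Xi_0\ge0$ with $E\,\Xi_0\le C$ such that, simultaneously for all tilings $\mathcal T$ of the root,*

$$nH^2(f,\widehat f)\le C\Big[|\mathcal T|+\sum_{I\in\mathcal T\text{ typical}}m_I\,\varepsilon(U_I)^2+\Xi_0\Big]. \tag{9}$$

Proof. See Appendix C. □

The first consequence has the form of an oracle inequality for free knot polynomial regression. The coefficients of the polynomials are unrestricted.

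**Theorem 1** *For every density $f$ and every partition $\mathcal W$,*

$$E\,H^2(f,\widehat f)\le C\sum_{W\in\mathcal W}\left[|W|\min\{1,\delta(W)^2\}+\frac{\log(1+n|W|)}{n}\right].$$

Proof. See Appendix D. □

Under smoothness conditions the logarithm disappears. Let $0<p\le\infty$, $s>0$ and $1/p\le s\le r$. Say that a function $\eta$ of intervals has *$(s,p)$-variation at most $R$ on $W$* if

$$\Big(\sum_j\eta(U_j)^p\Big)^{1/p}\le R\,h^{s-1/p} \tag{10}$$

for all $0<h\le1$ and all non-overlapping compact $U_j\subset W$ of length at most $h|W|$. For $p=\infty$ the left side is a maximum.

For $\eta=\delta$, Taylor's formula gives (10) on Hölder balls and on Sobolev balls $W^s_p$ of integer order, after rescaling $W$ to $(0,1)$. The case $s=p=1$ includes bounded variation. Define

$$D_W=\min\left\{n|W|,\ \big(n|W|R_W^2\big)^{1/(2s+1)}\right\}. \tag{11}$$

**Proposition 2** *Suppose that on each $W$ in a partition $\mathcal W$, either $\delta$ or $\varepsilon$ has $(s,p)$-variation at most $R_W$, where $R_W\ge1$. The pair $(s,p)$ may vary with $W$ within a finite set. Then $E\,H^2(f,\widehat f)\le Cn^{-1}\sum_WD_W$, where $C$ also depends on that set.*

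Proof. See Appendix D. □

## 4 Minimax density estimation

Write $\mathcal R_n(\mathcal F)=\inf_{\widetilde f}\sup_{f\in\mathcal F}E\,H^2(f,\widetilde f)$, with the infimum over estimators that are densities. Say that *$\widehat f$ attains the minimax rate $\psi$ on $\mathcal F$* if

$$c\,\psi\le\mathcal R_n(\mathcal F)\le\sup_{f\in\mathcal F}E\,H^2(f,\widehat f)\le C\psi .$$

### 4.1 Piecewise smooth regression functions

**Theorem 2** *Let $s>0$ and $1/p\le s\le r$. Take any partition $\mathcal W$ and any radii $R_W\ge1$. Let $\mathcal F$ consist of the densities for which $\delta$ has $(s,p)$-variation at most $R_W$ on each $W$. Then $\widehat f$ attains the minimax rate $n^{-1}\sum_WD_W$ on $\mathcal F$. The constants depend on $r,\lambda,s,p$ only. The lower bound holds even if $Q$ is known at all end points of the partition.*

Proof. The upper bound is Proposition 2. For the lower bound, see Appendix E. □

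Knowing the number, the locations and the radii of the pieces thus improves the minimax risk by at most a constant factor.

For a finite set $S\subset[0,1]$ containing $0$ and $1$, put $d(u)=\operatorname{dist}(u,S)$. Cut each component of $(0,1)\setminus S$, of length $g$, at the distances $g/2,g/4,\dots$ from both ends. This gives the *Whitney partition*, for which $|W|\le d\le2|W|$ on each $W$. Conditions on derivatives of $\ell$ off $S$ will include the requirement that $Q$ is locally absolutely continuous there.

**Corollary 1** *Fix an integer $1\le s\le r$, and $a\ge0$, $L>0$, $K\ge2$. Consider the densities with $\ell\in C^s$ and $|\ell^{(s)}|\le Ld^{-s-a}$ off some unknown set $S$ of at most $K$ points. On this class $\widehat f$ attains the minimax rate*

$$n^{-2s/(2s+1)}\ \ (a<\tfrac12),\qquad n^{-2s/(2s+1)}\log n\ \ (a=\tfrac12),\qquad n^{-s/(s+a)}\ \ (a>\tfrac12),$$

*with constants that also depend on $a,L,K$.*

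Proof. Use the Whitney partition with $p=\infty$ and $R_W=\max(1,L)|W|^{-a}$. Then $D_W/n$ is of order $\min\{x,\,x^{(1-2a)/(2s+1)}n^{-2s/(2s+1)}\}$ at $x=|W|$. The two terms agree at $x=n^{-s/(s+a)}$. Summing over geometric sequences of lengths gives the three rates. For the lower bound, see Appendix E. □

### 4.2 The boundary of the reformulation

Let $\omega_r(\ell,t)_p$ be the $L_p$ modulus of smoothness of order $r$ on $(0,1)$. The Besov seminorm $|\ell|_{B^s_{p,q}}$ is the norm of $t^{-s}\omega_r(\ell,t)_p$ in $L_q(dt/t)$. Let $\mathcal B(R)$ consist of the densities for which $Q$ is locally absolutely continuous on $(0,1)$, $\ell\in L_p$ and $|\ell|_{B^s_{p,q}}\le R$.

**Theorem 3** *Let $0<s<r$ and $0<p,q\le\infty$.*

*(i) If $s>1/p$ and $R\ge1$, then $\widehat f$ attains the minimax rate $\min\{1,R^{2/(2s+1)}n^{-2s/(2s+1)}\}$ on $\mathcal B(R)$. The constants depend on $r,\lambda,s,p,q$, but not on $R$.*

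*(ii) If $s<1/p$, then $\mathcal R_n(\mathcal B(R))=2$ for all $n$ and all $R>0$.*

Proof. See Appendix F. □

The value 2 is the largest possible loss. In Gaussian white noise, by contrast, the regression rate persists for $1/p-1/2<s<1/p$. The obstruction for densities is that a narrow spike in $\ell$ costs almost nothing, while it creates a wide, almost empty gap in the distribution.

### 4.3 Singularities of arbitrary steepness

The radius drops out when smoothness is measured relative to the slope. Let $\mathcal G(s,K,L)$ consist of the densities for which some set $S$, cutting $(0,1)$ into at most $K$ intervals, satisfies $\ell\in C^s$ off $S$ and

$$|\ell^{(j)}|\le L\,d^{1-j}\left(|\ell'|+1/d\right),\qquad j=2,\dots,s. \tag{12}$$

Unlike the condition of Csörgő and Révész [1978], this puts no bound on $d\,|\ell'|$. The price is exactly one derivative.

**Theorem 4** *For integers $2\le s\le r$ and $1\le K\le n$, the estimator $\widehat f$ attains the minimax rate $(K/n)^{(2s-2)/(2s-1)}$ on $\mathcal G(s,K,L)$. The constants depend on $r,\lambda$ and $L>0$ only.*

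Proof. The function $\beta=|\ell'|+1/d$ satisfies $|\beta'|\le(L+1)\beta/d$. It therefore varies by a factor of at most $e^{L+1}$ on a Whitney interval $W$.

For $U\subset W$, put $h=|U|/|W|$, $G=\ell_U$ and $B=G'(0)$. Then (12) gives $\|G^{(j)}\|\le Le^{L+1}h^{j-1}(1+|B|)$. If $Le^{L+1}h\le1/2$, then (6) holds with $\varepsilon=Le^{L+1}h^{s-1}$ and the Taylor polynomial of degree $s-1$. Since $\varepsilon(U)\le1$, it follows that $\varepsilon(U)\le Ch^{s-1}$ for all $h$.

Apply Proposition 2 with the pair $(s-1,\infty)$. A component of length $g$ contributes at most $C(ng)^{1/(2s-1)}$ to $\sum D_W$. Concavity then gives the upper bound. For the lower bound, see Appendix E. □

For examples, let $Z$ have a quantile function $z$ with $|(\log z')^{(j)}|\le L_0d^{-j}$ for $1\le j\le r$. This holds for normal, exponential, Gumbel, Cauchy and Pareto variables, and for the power law simulated by Jansen [2023].

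Then $Z$ and all variables $\mu+\tau e^{\alpha Z}$ with $\alpha,\tau\ne0$ belong to one class $\mathcal G(r,K,L)$, where $L$ depends only on $L_0$ and $r$. Indeed, up to a constant and a reflection, $\ell=\alpha z+\log z'$. Moreover $|z^{(j)}|\le Cd^{1-j}z'$ and $|\alpha|z'\le|\ell'|+L_0/d$, which give (12).

The risk of $\widehat f$ is therefore $O(n^{-1+1/(2r-1)})$, uniformly over all log-normal, Weibull and Pareto distributions. The same rate holds for each logarithmic pole (2), which is the density of $e^{-Z}$ for a Pareto variable $Z$.

## 5 Application to $\sigma$-concave densities

For $-1<\sigma<0$, a density is $\sigma$-concave if it is positive on an interval, vanishes elsewhere, and $f^\sigma$ is convex on that interval [Borell, 1975, Koenker and Mizera, 2010]. The case $\sigma=0$ is log-concavity, for which the minimax rate is $n^{-4/5}$ [Kim and Samworth, 2016]. For fixed $\sigma>-1$, the maximum likelihood estimator converges at that rate too [Doss and Wellner, 2016].

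As $\sigma$ decreases to $-1$, the class admits ever heavier tails. The dependence of the minimax risk on $\sigma$ does not appear to have been determined before.

**Theorem 5** *Let $-1<\sigma\le0$ and $R=1/(1+\sigma)$. On the class of all $\sigma$-concave densities, $\widehat f$ attains the minimax rate*

$$\psi=\begin{cases}R^{2/5}\,n^{-4/5},&R\le n^{1/3},\\[4pt] \min\left\{1,\ \left[\log(eRn^{-1/3})/n\right]^{2/3}\right\},&R>n^{1/3}.\end{cases}$$

*The constants do not depend on $\sigma$ or $n$.*

Proof. Put $J=(f\circ Q)^{1+\sigma}=e^{-\ell/R}$. Its derivative is $\frac{1+\sigma}{\sigma}(f^\sigma)'\circ Q$, or $(\log f)'\circ Q$ if $\sigma=0$. So $\sigma$-concavity is equivalent to concavity of $J$, as is known [Bobkov, 2007]. It follows that $\ell=-R\log J$ is convex and that $|\ell'|\le R/\min(u,1-u)$.

Take the Whitney partition for $S=\{0,1\}$, so that $|W||\ell'|\le R$ on each $W$. Put $R_0=\min(R,n^{1/3})$. Cut $W$ into a central interval, where $|W||\ell'|\le R_0$, and at most two outer intervals.

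On a central interval, $\delta(U)$ is at most $|U|$ times the increase of $\ell'$ inside $U$. Thus $\delta$ has $(2,1)$-variation at most $2R_0$. These intervals contribute at most $C(nR_0^2)^{1/5}$ to $\sum D_W$.

Outer intervals occur only if $R>n^{1/3}$. There $\log|\ell'|$ is monotone, with total change at most $\log(R/R_0)$. If it changes by $v\le1/3$ inside $U$, then (6) holds with $G=\ell_U$, a linear $P$ and $\varepsilon=3v/2$. Hence $\varepsilon(U)\le3v$ for every $v$, and $\varepsilon$ has $(1,1)$-variation at most $3\log(eR/R_0)$. These intervals contribute at most $Cn^{1/3}\log^{2/3}(eR/R_0)$.

Proposition 2 and $H^2\le2$ give the upper bound. For the lower bound, see Appendix E. □

In particular, as $\sigma\downarrow-1$, the sample size needed for a fixed small error grows only like $\log(1/(1+\sigma))$.

## 6 Comparison with piecewise polynomial densities

Let $\mathcal P_k$ consist of the nonnegative functions that are polynomials of degree at most $q$ on each of $k$ intervals covering $\mathbb R$.

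**Proposition 3** *For every $g\in\mathcal P_k$, the pole (2) satisfies $H^2(f_a,g)\ge c_{a,q}\,k^{-1/a}$. The Pareto density $f(x)=\alpha x^{-1-\alpha}$ on $(1,\infty)$ satisfies $H^2(f,g)\ge c_q$ whenever $\alpha\le c_q/k$.*

Proof. The density $1/x$ on $[1,e]$ is at some Hellinger distance $2c>0$ from the closed cone of nonnegative polynomials of degree at most $q$. Consider an interval $(v,ev)$ without a break point of $g$, on which $xf(x)$ varies by a factor of at most $1+c$. By rescaling, it contributes at least $c^2$ times its probability to $H^2$.

For $f_a$, take $v=e^{-j}$ with $j_0k\le j<(j_0+2)k$, where $j_0$ is large. At least $k$ of these intervals contain no break point, and each has probability of order $k^{-1-1/a}$.

For the Pareto density, take $v=e^j$ with $0\le j<1/\alpha$. At least half of these intervals contain no break point, and each has probability of order $\alpha$. □

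An oracle bound of the form $\inf_k[H^2(f_a,\mathcal P_k)+k/n]$ is therefore at least of order $n^{-1/(1+a)}$. Moreover, any estimator with $O(n)$ pieces of fixed degree has loss at least of order $n^{-1/a}$, however it is tuned. This covers histograms with $O(n)$ bins, sums of $n$ piecewise polynomial kernels with arbitrary bandwidths, and the MLPT with piecewise constant finest scale functions. The exponent $-1+1/(2r-1)$ of $\widehat f$ does not depend on $a$.

The Pareto density with $\alpha=n^{-2}$ is $\sigma$-concave with $R=n^2+1$. Along this sequence, estimators with $O(n)$ pieces are inconsistent, whereas $\widehat f$ has risk $O((\log n/n)^{2/3})$.

## 7 Concluding discussion and outlook

On Besov balls with $1/p<s<r$, regression on spacings gives the correct Hellinger rate for every radius $R\ge1$, although model (1) may be grossly wrong. Singular points at unknown locations add at most a constant factor. For $s<1/p$, uniform consistency is impossible.

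These results concern the estimator of Section 2. They give no upper bound for the thresholded MLPT itself. The constant $\lambda_0$ has not been calibrated, and the numerical precision needed for very steep fits has not been studied.

Besov balls with $s=1/p$ are covered only when they satisfy (10). The local errors are measured in the supremum norm, so no robustness to Hellinger contamination is claimed. Poles involving iterated logarithms can violate (12), and would call for a further change of coordinates.

# Appendices

## A Proof of Lemma 1

Since $H^2\le2$, assume $\varepsilon\le1/9$. Reflecting a function about $1/2$ reflects its density, so assume $B\ge0$. Put $y_G=1/f_G$. At $x=Q_G(t)$,

$$y_G(x)=Q_G'(t),\qquad y_G'(x)=G'(t).$$

*Comparison of $g$ and $G$.* If $B\le8$, then $|G'|\le13$ and $y_G\ge e^{-13}$. If $B>8$, then $3B/8\le G'\le13B/8$ and $y_G(x)\ge3Bx/8$. In both cases $|xy_G'/y_G|\le C$, so $\log y_G$ is Lipschitz in $\log x$.

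The ratios $Q_g'/Q_G'$ and $Q_g/Q_G$ lie between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. At $x=Q_g(t)$ this gives

$$y_g(x)=e^{O(\varepsilon)}y_G(Q_G(t))=e^{O(\varepsilon)}y_G(x).$$

Hence $H^2(f_g,f_G)\le C\varepsilon^2$. If $B\le8$, then $P-G$ is within $9\varepsilon$ of a constant. The same argument then compares $P$ with $G$ and ends the proof.

*Comparison of $G$ and $P$ for $B>8$.* Both derivatives lie in $[B/4,2B]$, and $|P''|\le CB$ by Markov's inequality. Subtract constants so that both functions vanish at 1. Name them $G_+$ and $G_-$, so that $a_\pm=e^{G_\pm(0)}$ satisfy $a_+/a_-=e^\Delta$. Put $\alpha=a_+-a_-$.

For $a_\pm\le v\le1$, let $t_\pm(v)$ solve $e^{G_\pm(t)}=v$, and define

$$\xi_\pm(v)=\int_0^{t_\pm(v)}e^{G_\pm}=\int_{a_\pm}^v\frac{dw}{G_\pm'(t_\pm(w))},\qquad L_\pm=\xi_\pm(1)\asymp1/B.$$

For $v\ge a_+$, the bound $\|G_+-G_-\|\le\varepsilon b$ gives $|t_+(v)-t_-(v)|\le C\varepsilon$. With the bounds on $P'-G'$ and $P''$, this gives $|G_+'(t_+)-G_-'(t_-)|\le C\varepsilon B$ for almost every such $v$. Therefore

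$$|\xi_+(v)-\xi_-(v)|\le C(\varepsilon v+\alpha)/B,\qquad|L_+-L_-|\le C(\varepsilon+\alpha)/B. \tag{13}$$

For $0\le x\le1$, define $v_\pm$ by $\xi_\pm(v_\pm)=L_\pm x$. Then $v_\pm\asymp a_\pm+x$. The reciprocal densities at $x$ are $y_\pm=v_\pm/L_\pm\asymp B(a_\pm+x)$. By (13),

$$|v_+-v_-|\le2B\,|\xi_-(v_+)-\xi_+(v_+)|+2B\,|L_+-L_-|\,x\le C(\varepsilon v_++\alpha).$$

Using (13) again gives $|y_+-y_-|\le C(\varepsilon y_++B\alpha)$. Since $\int_0^1dx/y_-=1$,

$$H^2(f_G,f_P)\le\int_0^1\frac{(y_+-y_-)^2}{y_+^2\,y_-}dx\le C\varepsilon^2+\frac{C\alpha^2}{B}\int_0^\infty\frac{dx}{(a_++x)^2(a_-+x)}.$$

Splitting at $x=a_+$ bounds the last integral by $(\Delta+2)/a_+^2$. Finally, $\alpha/a_+\le\min(1,\Delta)$, which proves (5). □

## B Proof of Lemma 2

*The variables $\zeta_I$.* Renumber within the block and write $m=m_I$. Put

$$V_i=m\Lambda_i/\Gamma_I,\qquad Z_i=\log V_i-\mu,\qquad t_i=(V_1+\dots+V_i)/m,$$

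where $\mu=E\log\Lambda_1$. For $1\le k\le m$, let $M_k$ be the largest absolute partial sum of $(V_i-1)$ or $(Z_i)$ that has at most $k$ terms and starts at either end of the block. Put $\chi_k=\min\{m,M_k,M_k^2/k\}$. Then

$$\Pr(\chi_k>\theta)\le Ce^{-c\theta}. \tag{14}$$

To see this, let $\theta\le m$ and $u=\max(\sqrt{k\theta},\theta)$. Apply the maximal form of Bernstein's inequality to $\Lambda_i-1$ and $\log\Lambda_i-\mu$. Outside an event of probability $Ce^{-c\theta}$, their partial sums with at most $k$ terms from either end are bounded by $u/4$, and $|\Gamma_I/m-1|\le\frac1{16}\sqrt{\theta/m}$. As $k\sqrt{\theta/m}\le u$, this implies $M_k\le u$, and so $\chi_k\le\theta$.

Let $\omega$ be one plus the essential oscillation of $\ell$ on $U_I$. Put $k_I=\min\{m,\lceil16m/\omega\rceil\}$, with $k_I=1$ if $\omega=\infty$. Define

$$\zeta_I=1+(\sqrt{\Gamma_I}-\sqrt m)^2+\chi_m+\chi_{k_I}.$$

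Fix a tiling and condition on $\Lambda_0$, $\Lambda_n$ and the sums $\Gamma_I$ over its blocks. This determines all their $k_I$. The vectors $(V_i)_{i\in I}$ remain independent, with their unconditional distributions, so (14) applies conditionally. The $\Gamma_I$ are independent, and Chernoff's bound gives $\Pr\{(\sqrt{\Gamma_I}-\sqrt m)^2>\theta\}\le2e^{-\theta}$. Together these prove (8).

*The least squares fit.* Always $H^2(\nu_I,\widehat\nu_I)\le2\zeta_I+4m$. This proves (7) if $\varepsilon(U_I)=1$. Otherwise, take any $\varepsilon,G,P,B$ satisfying (6), and put $b=1+|B|$. Then $b/7\le\omega\le4b$. Moreover,

$$H^2(\nu_I,\widehat\nu_I)\le2\zeta_I+2mH^2(f_{\ell_{U_I}},f_{\widehat P}).$$

Put $\eta=\varepsilon+(1+M_m)/m$, so that $m\min(1,\eta^2)\le C(m\varepsilon^2+\zeta_I)$. It suffices to treat $\eta\le\eta_0$ for a small constant $\eta_0(r)$. In particular, $m\ge r$.

By (6) and the mean value theorem, there are $\tau_i\in[t_{i-1},t_i]$ and a constant $y_0$ with $|Y_i-y_0-G(\tau_i)-Z_i|\le\varepsilon$. Since $|G'|\le2b$,

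$$|Y_i-y_0-G(i/m)-Z_i|\le\varepsilon+2b(1+M_j)/m \tag{15}$$

whenever $i$ is among the first $j$ or the last $j$ indices. At the right end this uses $\sum_i(V_i-1)=0$.

Take $P(0)=G(0)$, so that $\|P-G\|\le\varepsilon b$. With $j=m$, (15) gives $Y_i-y_0-P(i/m)=Z_i+O(b\eta)$. Summation by parts gives $|m^{-1}\sum_i(i/m)^lZ_i|\le2\eta$ for $l<r$. The normalised Gram matrices of the monomials have uniformly bounded inverses for $m\ge r$. Hence the coefficients of $\widetilde P-y_0-P$ are $O(b\eta)$, and

$$\|\widetilde P'-G'\|\le Cb\eta. \tag{16}$$

*The end correction.* For small $\eta_0$, (6) and (16) give $b/4\le1+|\widetilde P(1)-\widetilde P(0)|\le4b$. The number $k$ in Step 1(b) therefore satisfies

$$m/(4b)\le k\le k_I\le\lceil112m/b\rceil. \tag{17}$$

Write $M=M_{k_I}$ and $T=y_0+G-\widetilde P$. By (15) and (16), both $|\rho_--T(0)|$ and $|\rho_+-T(1)|$ are at most

$$\varepsilon+\frac Mk+\frac{2b(1+M)}m+\frac{Cb\eta k}m\le C\Big[\eta+\frac{b(1+M)}m\Big].$$

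So $\Delta=|(\widehat P-G)(1)-(\widehat P-G)(0)|$ obeys a bound of the same form. As $M\le M_m$, this bound is at most $Cb\eta$. With (16) it follows that $|\rho_+-\rho_-|\le Cb\eta$ and $\|\widehat P'-G'\|\le Cb\eta$. Lemma 1 now yields

$$mH^2(f_{\ell_{U_I}},f_{\widehat P})\le Cm\eta^2+C\min\left\{1+M,\ b(1+M)^2/m\right\}.$$

By (17), either $b/m\le C/k_I$ or $k_I\le112$. Also $M\le m$. In both cases the last minimum is at most $C(1+\chi_{k_I})$. Taking the infimum over $\varepsilon$ proves (7). □

## C Proof of Proposition 1

At most $4^k$ tilings of the root have $k$ blocks. By (8), for a sufficiently large $\lambda_1(r)$, the variable

$$\Xi=\max\Big\{0,\ \max_{\mathcal T}\sum_{I\in\mathcal T}(\zeta_I-\lambda_1)\Big\}$$

satisfies $Ee^{c\Xi}\le1+\sum_{k\ge1}(4Ce^{-c\lambda_1})^k\le2$. Define $\lambda_0=2C_0\lambda_1$.

Fix an outcome and a tiling $\mathcal T$. Put $\Sigma=\sum_{I\in\mathcal T}m_I\varepsilon(U_I)^2$, and let $\nu_\circ$ be $\nu$ restricted to $[X_{(1)},X_{(n)}]$. By (7) and the monotonicity of $\varepsilon$, every refinement $\mathcal T'$ of $\mathcal T$ satisfies

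$$H^2(\nu_\circ,\widehat\nu_{\mathcal T'})\le C_0(\Sigma+\lambda_1|\mathcal T'|+\Xi). \tag{18}$$

Apply (18) to $\mathcal T$ and to the union $\mathcal T'$ of the maximisers in (4). Since $\lambda\ge\lambda_0$,

$$\sum_{I\in\mathcal T}A(I)=H^2(\widehat\nu_{\mathcal T},\widehat\nu_{\mathcal T'})-\lambda(|\mathcal T'|-|\mathcal T|)\le4C_0(\Sigma+\Xi)+2\lambda|\mathcal T|.$$

Each maximal block of $\mathcal T\cup\widehat{\mathcal T}$ belongs to one of these tilings and is tiled by the other. Summing (4) over the maximal blocks gives

$$H^2(\widehat\nu_{\mathcal T},\widehat\nu_{\widehat{\mathcal T}})\le\operatorname{crit}(\mathcal T)+\operatorname{crit}(\widehat{\mathcal T})\le2\operatorname{crit}(\mathcal T).$$

Hence $H^2(\nu,\widehat\nu_{\widehat{\mathcal T}})\le C(\Sigma+|\mathcal T|+\Xi)+\Lambda_0+\Lambda_n$. Normalising both square roots in $L_2$ gives $(n-1)H^2(f,\widehat f)\le4H^2(\nu,\widehat\nu_{\widehat{\mathcal T}})$.

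If $n/2\le\Gamma\le2n$, a block that is not typical has $\Gamma_I\notin[m_I/2,2m_I]$, and so $m_I\le12\zeta_I$. Such blocks contribute at most $12(\lambda_1|\mathcal T|+\Xi)$ to $\Sigma$. Thus (9) holds with

$$\Xi_0=\Xi+\Lambda_0+\Lambda_n+n\,\mathbf 1\{\Gamma\notin[n/2,2n]\},$$

which has bounded expectation. □

## D Proofs of Theorem 1 and Proposition 2

The counting follows the adaptive partitioning idea of Birman and Solomyak [1967]. Some typical blocks will be *marked*. Starting from the root, split marked blocks for as long as possible. The resulting tiling has at most one more block than there are marks. Each of its blocks is unmarked or a singleton, and a singleton has $m_I\varepsilon(U_I)^2\le1$. By (9), it suffices to count the marks and to sum $m_I\varepsilon(U_I)^2$ over the unmarked typical blocks of this tiling.

Say that a block has class $k$ if $2^k\le m_I<2^{k+1}$. The blocks of one class form at most two disjoint families. A typical block of class $k$ has $2^{k-2}\le n|U_I|\le2^{k+3}$.

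*Blocks near end points.* Given a partition $\mathcal W'$, mark each typical block for which $U_I$ is within distance $3r|U_I|$ of the complement of $\bigcup\mathcal W'$. In class $k$, these intervals lie in a set of measure at most $\sum_{W\in\mathcal W'}\min\{|W|,C2^k/n\}$. The total number of these marks is therefore at most

$$C\sum_{W\in\mathcal W'}\sum_{k\ge0}\min\{1,n|W|2^{-k}\}\le C\sum_{W\in\mathcal W'}\log(1+n|W|). \tag{19}$$

*From $\delta$ to $\varepsilon$.* Put $c_0=1/(4r^2)$. Suppose that $\delta(W)\le c_0$, with best polynomial $P_W$. Cut $W$ at the real parts of the zeros of $P_W'$, making no cut if $P_W'$ is constant. This gives fewer than $r$ pieces.

Let $U$ lie in one piece, farther than $3r|U|$ from its ends. Unless $P_W'$ vanishes identically, $|P_W''/P_W'|\le1/(3|U|)$ on $U$. After rescaling $U$ to $[0,1]$, the derivative of $P_W$ thus stays within $|B|/2$ of its initial value $B$.

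The best polynomial $P$ on $U$ differs from $P_W$ by at most $2c_0$ there. By Markov's inequality, their rescaled derivatives differ by at most one. So (6) holds with $G=P$, and

$$\varepsilon(U)\le\delta(U). \tag{20}$$

*Proof of Theorem 1.* Cut each $W$ with $\delta(W)\le c_0$ as above, and use the marks (19) for the refined partition. An unmarked typical block has $U_I$ inside some $W$, with $\varepsilon(U_I)\le C\min\{1,\delta(W)\}$ and $m_I\le4n|U_I|$. Insert these bounds in (9). The additive constant is absorbed, because $\sum_W\log(1+n|W|)\ge\log(1+n)$. □

*Proof of Proposition 2.* Write $n_W=n|W|$ and $R=R_W$. If $D_W=n_W$, leave $W$ uncut. Its term in (19) and its unmarked typical blocks then contribute at most $Cn_W$. Assume from now on that $D_W<n_W$.

If (10) holds for $\eta=\varepsilon$, again leave $W$ uncut. Suppose instead that it holds for $\eta=\delta$, and put $h=(c_0/R)^{1/s}$. Consider disjoint compact intervals in $W$ with $\delta(U)>c_0$. At most $1/h$ of them are longer than $h|W|$. By (10), there are at most $1/h$ others.

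A family of compact intervals with at most $N$ pairwise disjoint members can be pierced by $N$ points. This follows by the greedy algorithm for finite families, and then by compactness. Cut $W$ at these points. On each piece, all compact subintervals have $\delta\le c_0$. A limit of their best polynomials shows that the piece itself has $\delta\le c_0$. Cut it further as for (20).

In both cases $W$ has $N_W\le CR^{1/s}$ pieces. By concavity, their contribution to (19) is at most

$$CN_W\log(1+n_W/N_W)\le CN_W^{2s/(2s+1)}n_W^{1/(2s+1)}\le CD_W.$$

In addition, mark the typical blocks with $U_I\subset W$ and $m_I\eta(U_I)^2>1$. All unmarked typical blocks in $W$ now have $m_I\varepsilon(U_I)^2\le1$, so they contribute no more than $|\mathcal T|$ to (9).

Put $m_*=n_W/D_W$, so that $R\,m_*^{s+1/2}=n_W^s$. Class $k$ has at most $8n_W2^{-k}$ typical blocks in $W$. By (10), at most $C2^{kp/2}R^p(2^k/n_W)^{sp-1}$ of them get the additional mark. The number of additional marks is thus at most

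$$C\sum_{k\ge0}n_W2^{-k}\min\left\{1,(2^k/m_*)^{p(s+1/2)}\right\}\le Cn_W/m_*=CD_W,$$

because $p(s+1/2)>1$. For $p=\infty$, there are no additional marks when $2^k\le cm_*$, and the same bound follows. Finally, $\sum_WD_W\ge1$ absorbs the additive constant in (9). □

## E Lower bounds

Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. Take finitely many non-overlapping intervals $U_i=[u_i,u_i+h_i]$ in $[0,1]$. For a small constant $\kappa\le1/2$ and bits $\theta_i\in\{0,1\}$, define $\phi(0)=0$ and

$$\phi'(u)=1+\sum_i\theta_i\gamma_i\,\varphi\Big(\frac{u-u_i}{h_i}\Big),\qquad\gamma_i=\kappa\min\{1,(nh_i)^{-1/2}\}.$$

Each $\phi$ maps every $U_i$ onto itself. Let $Q_0$ be a smooth quantile function with $Q_0'>0$, and consider the densities with quantile functions $Q_0\circ\phi$.

On $Q_0(U_i)$ the density depends on $\theta_i$ only. Its two versions are at squared Hellinger distance $\int_{U_i}(1-\sqrt{\phi'})^2$, evaluated at $\theta_i=1$. This is of order $\gamma_i^2h_i$ and at most $1/(4n)$. Assouad's lemma [Tsybakov, 2009, Section 2.7] therefore bounds the minimax risk over the family from below by

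$$c\,\kappa^2\sum_i\min\{h_i,1/n\}. \tag{21}$$

It remains to place such a family in each class. The constants $C$ below do not depend on $\kappa$.

*Theorem 2 and Corollary 1.* Take $Q_0(u)=u$. Choose finitely many $W$ that carry at least half of $\sum D_W$. Divide each into $N=\lceil D_W\rceil$ intervals of length $h=|W|/N$, with amplitude $\gamma$. Then (21) is at least $c\kappa^2n^{-1}\sum_WD_W$. All end points of the partition are fixed by $\phi$.

We have $\gamma N^s\le C\kappa R_W$. For $N=1$ this follows from $R_W\ge1$. Otherwise it follows from $N\le2D_W$ and $\gamma\le\kappa(N/n_W)^{1/2}$.

The function $\ell=\log\phi'$ satisfies $|\ell^{(j)}|\le C\gamma h^{-j}$ on $W$ for $0\le j\le r$. Therefore

$$\delta(U)\le C\gamma\min\{1,|U|/h\}^r\le C\kappa R_W(|U|/|W|)^s.$$

This implies (10) for small $\kappa$. For integer $s$, also $|\ell^{(s)}|\le C\kappa R_W|W|^{-s}$. With the Whitney partition for $S=\{0,1\}$, this proves the lower bound in Corollary 1.

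In the next two constructions, $[0,1]$ is divided into $N\le n$ equal intervals. Then $\gamma=\kappa\sqrt{N/n}$, and (21) equals $c\kappa^2N/n$.

*Theorem 4.* Take $S=\{0,1/K,\dots,1\}$ and $N=\lceil K(n/K)^{1/(2s-1)}\rceil$. For $2\le j\le s$,

$$|\phi^{(j)}|\le C\gamma N^{j-1}\le C\kappa K^{j-1}.$$

With $Q_0(u)=e^{\alpha u}$, we have $\ell=\log\alpha+\alpha\phi+\log\phi'$. The family is finite, so for large enough $\alpha$ all its members satisfy $\ell'\ge\alpha/4$ and $|\ell^{(j)}|\le2C\kappa K^{j-1}\alpha$. Since $d\le1/K$, condition (12) holds for small $\kappa$.

*Theorem 5.* If $R\le n^{1/3}$, take $M=1$ and $N=\lceil(nR^2)^{1/5}\rceil$. Otherwise, take $M=\min\{n,\log(eRn^{-1/3})\}$ and $N=\lceil(nM^2)^{1/3}\rceil$. In both cases $N/n\ge\psi$. With $B_0=RMe^{-M}/100$,

$$\gamma N\le C\kappa M,\qquad\gamma N^2\le C\kappa MB_0. \tag{22}$$

In the second case, the last bound uses $n^{1/3}\le eRe^{-M}$.

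Choose $Q_0$ such that $\ell_0=\log Q_0'$ has derivative $B_0e^{Mu}$. Then $\ell=\ell_0\circ\phi+\log\phi'$. Put $w=\ell_0'\circ\phi$, so that $B_0\le w\le RM/100$. As $1/2\le\phi'\le3/2$, (22) gives, for small $\kappa$,

$$\ell''\ge\frac{Mw}4-C\gamma Nw-C\gamma N^2\ge\frac{Mw}8,\qquad\frac{(\ell')^2}R\le\frac{5w^2}R+C\gamma^2N^2\le\frac{Mw}8.$$

Thus $\ell''\ge(\ell')^2/R$, which says that $e^{-\ell/R}$ is concave. All members of the family are therefore $\sigma$-concave. □

## F Proof of Theorem 3

*(i)* Let $e_p(U)$ be the error of best polynomial approximation of $\ell$ in $L_p(U)$. Whitney's inequality, in the summed form of DeVore and Popov [1988], states that

$$\Big(\sum_Ue_p(U)^p\Big)^{1/p}\le C\omega_r(\ell,t)_p$$

for non-overlapping intervals with lengths in $[t/2,t]$. On $\mathcal B(R)$ the right side is at most $CRt^s$.

For such an interval $U$, telescope the best polynomials along its dyadic subintervals. The equivalence of norms on polynomials gives

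$$\delta(U)\le C\sum_{j\ge0}(2^{-j}t)^{-1/p}\max_{U'}e_p(U'),$$

where $U'$ runs over the subintervals of generation $j$. Since $s>1/p$, summation gives $(\sum_U\delta(U)^p)^{1/p}\le CRt^{s-1/p}$. A further sum over $t=h,h/2,\dots$ gives (10) with radius $CR$. The upper bound follows from Proposition 2.

For the lower bound, use the first family of Appendix E with $W=(0,1)$. It satisfies $\omega_r(\ell,t)_p\le C\gamma\min\{1,Nt\}^r$. Hence $|\ell|_{B^s_{p,q}}\le C\gamma N^s\le R$ for small $\kappa$.

*(ii)* Divide $[0,1]$ into $N$ equal bins, and each bin into $M\ge2$ equal cells. Choose one cell per bin, independently and uniformly, and let $A$ be their union. For $0\le\eta<1$, put

$$g_\eta=(1-\eta)M\,\mathbf 1_A+\eta\,\mathbf 1_{[0,1]}.$$

For $\eta>0$, the corresponding $\ell$ takes two values, which differ by at most $\log(M/\eta)$. The larger one is taken on at most $N+1$ intervals of total length at most $\eta$. Hence

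$$\omega_r(\ell,t)_p\le C\log(M/\eta)\min\{Nt,\eta\}^{1/p},\qquad|\ell|_{B^s_{p,q}}\le CN^s\eta^{1/p-s}\log(M/\eta).$$

As $s<1/p$, all these densities belong to $\mathcal B(R)$ for small $\eta$. As $\eta\to0$, the risk at $g_\eta$ converges to the risk at $g_0$, uniformly over estimators.

Under $g_0$, at most $n$ bins contain an observation. In every other bin the chosen cell is still uniform given the sample, so the posterior mean of $\sqrt{g_0}$ there equals $M^{-1/2}$. By the Cauchy–Schwarz inequality, every estimator satisfies

$$E\int\sqrt{\widetilde f\,g_0}\le\sqrt{n/N}+M^{-1/2}.$$

Therefore $\mathcal R_n(\mathcal B(R))\ge2-2\sqrt{n/N}-2M^{-1/2}$. Letting $N,M\to\infty$ completes the proof. □
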